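# Concave Attacks through a Nonlinear Bottleneck: Tight Backpropagation Bounds at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training spends most of its backpropagations on finding perturbations. The YOPO algorithm saves some of them by freezing the costate and iterating on the first layer alone. We determine how much any such method can save at high accuracy. Let the first layer be an arbitrary smooth map with $k$ outputs, on which computation is free. Assume that this map, the rest of the network and their derivatives are 1-Lipschitz, and that the loss is $\mu$-strongly concave on the unit ball of perturbations. We show that
$$O\big(k^2\log(1/\max\{\mu,\epsilon\})+k\log(1/\epsilon)\big)$$
backpropagations suffice to find an $\epsilon$-optimal perturbation, in every input dimension. When $\mu,\epsilon\le(2k)^{-C}$ for an absolute constant $C$, this many are also necessary in the worst case over first layers and input dimensions, even for randomized methods. A known nonlinear first layer can therefore cost a factor of order $k$ more than any affine layer of the same width.

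## 1. Introduction

Robust training (Madry et al., 2018) solves a maximization problem for each training example, and each gradient step on that problem passes through the whole network. Zhang et al. (2019) observed that the perturbation enters the Pontryagin conditions only through the first layer. Their algorithm YOPO-$m$-$n$ computes the costate of that layer $m$ times and takes $n$ cheap steps with each one. Seidman et al. (2020) analyzed it for smooth networks with a strongly concave inner problem. Their bound has one term that decays exponentially in $mn$ and another that grows like $(n-1)^2$. This raises the question of what $m$ costates can achieve if the work on the first layer is unlimited and is used as well as possible.

Existing methods give partial answers. Accelerated gradient ascent needs $O(\mu^{-1/2}\log(1/\epsilon))$ backpropagations, and cutting planes in the input space $\mathbb R^d$ need $O(d\log(1/\epsilon))$. Gradient sliding separates cheap from expensive gradients in a sum (Lan, 2016; Kovalev et al., 2022). The composite methods of Drusvyatskiy and Paquette (2019) and Zhang and Lan (2020) use a convex outer function, whereas here only the whole composition is concave. An affine first layer of width $k$ reduces the problem to convex optimization in $k$ variables, whose complexity for Lipschitz functions is $\Theta(k\log(1/\epsilon))$ at high accuracy (Nemirovski and Yudin, 1983; Braun et al., 2017). For nonlinear first layers we know of no earlier upper bound polynomial in $k$ and $\log(1/\epsilon)$ alone, and of no lower bound superlinear in $k$.

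In this paper we prove both, and they match up to an absolute constant once $\mu$ and $\epsilon$ are polynomially small in $k$. The dependence on the width turns out to be quadratic. The closest precedent for the upper bound is due to Rusciano (2019), who obtained centerpoints on Hadamard manifolds from a fixed point theorem and deduced a query bound quadratic in the dimension. We adapt his idea. Lower bounds linear in the dimension appear in that setting in Criscitiello and Boumal (2023), and Kerger (2026) proves a nearly quadratic Euclidean lower bound for deterministic methods that see only function values. Our main contribution is a quadratic lower bound for smooth, strongly concave compositions, against randomized methods that see exact values and gradients.

**Preliminaries and Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, and $B(x,\rho)$ for a closed ball. All implied constants are absolute. We use three classical results.

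- *Helly:* finitely many convex sets in $\mathbb R^k$ have a common point if every $k+1$ of them do.
- *Kakutani (1941):* a correspondence from a nonempty compact convex subset of $\mathbb R^d$ to itself, with closed graph and nonempty convex values, has a fixed point.
- *Grünbaum (1960):* a halfspace whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

## 2. Adversary Problem Formulation

Fix the weights $\theta$ and a data point $x_0$. Let $f(\eta)=f_0(x_0+\eta,\theta_0)\in\mathbb R^k$ be the output of the first layer, and let $J(\eta)$ be its Jacobian. As in Seidman et al. (2020), a layer is a general smooth map, so $f$ may also stand for the whole block that precedes a bottleneck. The *tail* $g:\mathbb R^k\to\mathbb R$ consists of the remaining layers and the loss. The adversary solves
$$\max_{\eta\in\mathcal X}\ \mathcal A(\eta):=g(f(\eta)),\qquad \mathcal X=B(0,1)\subset\mathbb R^d.\tag{1}$$

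The adversary knows $f$ and has unlimited computation. It learns about $g$ only through *propagations*. A propagation at $\eta\in\mathcal X$ returns the loss $\mathcal A(\eta)$ and the costate $p^\eta=-\nabla g(f(\eta))$. The *error* of an output $\hat\eta\in\mathcal X$ is $\max_{\mathcal X}\mathcal A-\mathcal A(\hat\eta)$. The inner loop of YOPO-$m$-$n$ is such an adversary with $m$ propagations, for every $n$ and every choice of step sizes.

We will minimize $F=-\mathcal A$, whose gradient is $J(\eta)^\top p^\eta$.

## 3. A Centerpoint Inspired Algorithm

Since $g$ need not be concave, a costate does not give a valid cut in $\mathbb R^k$. It does give one in $\mathbb R^d$, whose normal lies in a $k$-dimensional space that moves with the query. Call $\eta\in\mathcal X$ a *centerpoint* of a finite set $Y\subset\mathcal X$ if
$$\big|\{y\in Y:\langle p,J(\eta)(y-\eta)\rangle\ge0\}\big|\ge\frac{|Y|}{k+1}\qquad\text{for all }p\in\mathbb R^k.\tag{2}$$
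The first phase of Algorithm 1 cuts at centerpoints. The second phase runs near the optimum. There it minimizes the frozen Hamiltonian $\langle p^{\eta_0},f(\cdot)\rangle$ as YOPO does, but only along the kernel of $J(\eta_0)$. The remaining directions are handled by the center of gravity method.

**Algorithm 1.** Set $\epsilon_0=\epsilon$ if $\epsilon\ge\mu$, and $\epsilon_0=\mu^5/2^{13}$ otherwise.

1. Choose $Y\subset\mathcal X$ with $|Y|\le(3/\epsilon_0)^k$ such that $f(Y)$ is an $\epsilon_0$-net of $f(\mathcal X)$.
2. While $Y\neq\emptyset$, propagate at a centerpoint $\eta$ of $Y$ and delete every $y$ with $\langle p^\eta,J(\eta)(y-\eta)\rangle\ge0$.
3. If $\epsilon<\mu$, set $\rho=\mu^2/64$ and perform the following round while $\rho>\epsilon$.
   - Let $\eta_0$ be the best point queried so far. Put $J_0=J(\eta_0)$, $K=\mathcal X\cap B(\eta_0,\rho)$ and $Z=J_0K$.
   - Repeat $\lceil5k\ln(1/\rho)\rceil$ times, or until $Z$ is empty. Let $y$ be the centroid of $Z$. Let $\eta$ minimize $\langle p^{\eta_0},f(\eta)\rangle$ over $\eta\in K$ subject to $J_0\eta=y$, with multiplier $\lambda$ as in (4). Propagate at $\eta$, and keep only those $y'\in Z$ with $\langle\lambda+p^\eta-p^{\eta_0},y'-y\rangle<0$.
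   - Replace $\rho$ by $\rho^{5/4}$.
4. Return the best point queried.

The algorithm economizes on propagations only. We do not claim that its other steps are efficient.

## 4. Complexity Analysis of the Adversary

We use the smoothness and concavity hypotheses of Seidman et al. (2020) for the split (1), with normalized constants. All proofs are in the appendix.

**Assumption 1.** The maps $f$, $J$, $g$ and $\nabla g$ are 1-Lipschitz.

**Assumption 2.** $\mathcal A$ is $\mu$-strongly concave on $\mathcal X$. We allow $\mu=0$, which means concave.

Let $m^\star(k,\mu,\epsilon)$ be the least $m$ with the following property. For every $d$ and $f$, some randomized adversary making at most $m$ propagations has error at most $\epsilon$ with probability at least $2/3$, for every $g$ such that both assumptions hold.

The first two results analyze the two phases.

**Lemma 1.** *Under Assumptions 1 and 2, every nonempty finite $Y\subset\mathcal X$ has a centerpoint. Step 2 makes at most $k(k+1)\ln(3/\epsilon_0)+1$ propagations, and one of the points it queries has error at most $\epsilon_0$.*

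**Lemma 2.** *Let Assumptions 1 and 2 hold with $0<\mu\le1/2$, and let $\eta^\star$ be the maximizer. If a round of Step 3 starts with $\|\eta_0-\eta^\star\|\le\rho\le\mu^2/64$, then after it the best point is within $\rho^{5/4}$ of $\eta^\star$.*

The next result shows that the factor $k^2$ in Lemma 1 cannot be avoided.

**Theorem 3.** *There are absolute constants $C_1,q_0$ with the following property. Let $q\ge q_0$, $N=2^q$, $1\le s\le N$ and $k\ge66s$ be integers. There are a first layer $f:\mathbb R^d\to\mathbb R^k$ with $d\le N^{C_1}$ and a random tail $g$, satisfying Assumptions 1 and 2 with $\mu=N^{-C_1}$, such that every adversary making at most $s^2q/100$ propagations has error greater than $N^{-C_1}$ with probability at least $1/2$.*

The construction hides a path in a tree of depth $s$. To find each edge, the adversary must identify the one open lock among $s$ locks, and trying a lock takes order $q$ propagations. Random offsets prevent it from trying many locks at once. The main difficulty is to keep the loss concave while passing only $O(s)$ numbers to the tail. We arrange that at each input only two levels of the tree need a detailed description, so that all levels can share the same coordinates of the bottleneck.

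We also need a version of the classical linear bound in which $\mu$ stays fixed as the accuracy increases.

**Lemma 4.** *There is an absolute constant $C_2$ with the following property. Let $k,H\ge1$ be integers and let $f$ be the identity of $\mathbb R^k$. There is a random tail, satisfying Assumptions 1 and 2 with $\mu=(2k)^{-C_2}$, such that every adversary making at most $kH/20-1$ propagations has error greater than $(2k)^{-C_2}200^{-2H}$ with probability at least $1/2$.*

These four results give the main theorem.

**Theorem 5 (Backpropagation Complexity of the Adversary).** *Let $k\ge1$, $0\le\mu\le1/2$, $0<\epsilon\le1/2$ and $\bar\epsilon=\max\{\mu,\epsilon\}$. Under Assumptions 1 and 2, Algorithm 1 has error at most $\epsilon$ and makes $O(k^2\log(1/\bar\epsilon)+k\log(1/\epsilon))$ propagations. There is an absolute constant $C$ such that, whenever $\bar\epsilon\le(2k)^{-C}$,*
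$$m^\star(k,\mu,\epsilon)=\Theta\Big(k^2\log\frac1{\bar\epsilon}+k\log\frac1\epsilon\Big).\tag{3}$$
*The lower bound already holds for input dimensions $d\le1/\bar\epsilon$.*

For $\mu\le\epsilon\le(2k)^{-C}$ the cost is $\Theta(k^2\log(1/\epsilon))$. For $\epsilon\le\mu^k$, with $\mu$ in the same range, it is $\Theta(k\log(1/\epsilon))$, because near the optimum the frozen costate accounts for the curvature of $f$. No choice of the number $n$ of frozen steps, and no other use of the first layer, improves on (3). Concavity bounds the error by $2\|\nabla\mathcal A(\hat\eta)\|$, so the lower bound also applies to the gradient criterion of Seidman et al. (2020).

The adversary affects training through the bias of the weight gradient. If $\mu>0$ and $\nabla_\theta\mathcal A$ is $L_{\theta\eta}$-Lipschitz in $\eta$, Algorithm 1 makes this bias at most $L_{\theta\eta}\sqrt{2\epsilon/\mu}$. Conversely, append the output $\langle\theta,\eta\rangle$ to the first layer of a hard instance and add it to the loss. The robust loss then has gradient $\eta^\star$ at $\theta=0$. Since $\mathcal A$ is 1-Lipschitz, any estimator of this gradient with accuracy $\epsilon$ needs the number of propagations in (3). This is a bound for one example at one value of the weights, not for a whole training run.

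Two restrictions should be kept in mind. First, our constant $C$ is large. Some polynomial relation between $\bar\epsilon$ and $k$ is necessary, since gradient ascent beats (3) when $\mu$ is constant. Second, the hard first layer is a general smooth map. A single dense layer $\sigma(W\eta+b)$ factors through $k$ linear forms and needs only $O(k\log(1/\epsilon))$ propagations. Such a layer cannot satisfy Assumption 2 with $\mu>0$ when $k<d$, because the loss is constant along $\ker W$.

## 5. Conclusion

For concave inner problems at high accuracy, we have determined how many backpropagations an adversary needs when the first layer is free. A narrow first layer removes the dependence on the input dimension, but its nonlinearity can square the dependence on the width. It remains open whether (3) can be attained with polynomial work on the first layer, and what the complexity is when $1/\bar\epsilon$ or $d$ is a small power of $k$.

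## 6. Appendix

### 6.1 The upper bound

**Proof of Lemma 1.** Call $S\subset Y$ *large* if $|S|>\frac k{k+1}|Y|$, and define
$$\Gamma(\eta)=\{\xi\in\mathcal X:\ J(\eta)\xi\in J(\eta)\operatorname{conv}S\ \text{ for every large }S\}.$$
Any $k+1$ large sets share an element, so $\Gamma(\eta)$ is nonempty by Helly's theorem in $\mathbb R^k$. It is convex. Its graph is closed because $J$ is continuous and each $\operatorname{conv}S$ is compact. Kakutani's theorem gives $\eta\in\Gamma(\eta)$. For any $p$, the set $S=\{y\in Y:\langle p,J(\eta)(y-\eta)\rangle<0\}$ satisfies $J(\eta)\eta\notin J(\eta)\operatorname{conv}S$. Hence it is not large, which is (2).

The net in Step 1 exists because $f(\mathcal X)$ lies in a unit ball of $\mathbb R^k$. Each propagation deletes at least a fraction $1/(k+1)$ of $Y$, which gives the count. Since $g$ is 1-Lipschitz, some $y\in Y$ has error at most $\epsilon_0$. The query $\eta$ that deletes it satisfies $F(y)\ge F(\eta)+\langle p^\eta,J(\eta)(y-\eta)\rangle\ge F(\eta)$. ∎

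**Proof of Lemma 2.** Write $p_0=p^{\eta_0}$, and consider one repetition. By first order optimality, $\eta$ minimizes the linear form $\langle J(\eta)^\top p_0,\cdot\rangle$ on its slice of $K$. The minimum of this form over $\{\eta'\in K:J_0\eta'=y'\}$ is a convex function of $y'\in J_0K$. The centroid $y$ lies in the relative interior of $J_0K$, so this function has a subgradient $\lambda$ there. Thus
$$\langle J(\eta)^\top p_0,\eta'-\eta\rangle\ge\langle\lambda,J_0\eta'-y\rangle\qquad\text{for all }\eta'\in K.\tag{4}$$
Now
$$\nabla F(\eta)=J(\eta)^\top p_0+J_0^\top(p^\eta-p_0)+(J(\eta)-J_0)^\top(p^\eta-p_0),$$
and the last term has norm at most $\rho^2$. By convexity,
$$F(\eta')\ge F(\eta)+\langle\lambda+p^\eta-p_0,J_0\eta'-y\rangle-2\rho^3\qquad\text{for all }\eta'\in K.$$
So $F(\eta)\le F(\eta')+2\rho^3$ whenever the cut at $\eta$ discards $J_0\eta'$.

Let $K'=(1-\rho^2)\eta^\star+\rho^2K$. Its points have error at most $2\rho^3$, and $J_0K'$ has at least a fraction $\rho^{2k}$ of the volume of $J_0K$, measured in the affine hull. By Grünbaum's inequality, a smaller fraction survives the round. Some point of $J_0K'$ is therefore discarded, and some query has error at most $4\rho^3$. By strong convexity, the squared distance from the best point to $\eta^\star$ is at most $8\rho^3/\mu\le\rho^{5/2}$. ∎

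### 6.2 Disclosing secrets

In the lower bounds we construct convex functions $g\circ f$, and the tail of the network is $-g$. Both constructions smooth a maximum of shifted pieces, a device of Nemirovski and Yudin (1983) and Guzmán and Nemirovski (2015). Random perturbations that break ties between pieces are used by Braun et al. (2017). We need a version that survives smoothing.

Fix an integer $s\ge1$ and a number $w>0$. A *secret* consists of a fair bit and a *delay* $t=\min\{t',10s\}$, where $\Pr(t'=r)=s^{-1}(1-s^{-1})^r$ for $r\ge0$. All bits and delays are independent. Secrets are arranged in lists. The first undisclosed secret of a list has a counter $r$, initially $0$. A *test* of the list reveals whether $t=r$. If not, $r$ increases by one. If so, the bit is revealed as well, and we call this a *disclosure*.

A *sweep* acts on $s$ lists. It maintains a value $V\in[-\infty,\infty)$ and a *ceiling* $U_j$ for each unexhausted list $j$, all determined by the revealed data. As long as $\max_jU_j>V-6w$, it tests a list with the largest ceiling. It may also be stopped early. A disclosure is a *hit* if afterwards $V\ge U_j-w$, where $U_j$ is the ceiling just before the test. We require three properties:

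- $V$ never decreases.
- A test lowers the tested ceiling by at least $w$, or removes it, and leaves the other ceilings unchanged.
- At each disclosure, at least one of the two values of the bit gives a hit.

**Lemma 6.** *For any adaptive sequence of sweeps on a total of $S$ secrets,*
$$\mathbb E[\text{number of disclosures}]\le9\,\mathbb E[\text{number of sweeps containing a hit}]+e^{-10}S.$$

**Proof.** Each disclosure is a hit with conditional probability at least $1/2$. So the expected number of disclosures in a sweep, up to and including its first hit, is at most twice the probability that it has a hit. After a hit all ceilings are at most $V+w$, so at most $7s$ further tests occur. Each test with $r<10s$ is a disclosure with conditional probability $1/s$, which contributes at most $7$ in expectation. A test with $r=10s$ requires $t=10s$, and this has probability at most $e^{-10}$ for each secret. ∎

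### 6.3 Convex functions on trees

In Sections 6.3 to 6.5, $N=2^q$ is large, $s\le N$ and $w=N^{-50}$. A $C^1$ map is *tame* if, on each ball $B(0,\rho)$ with $\rho\ge1$, its norm, its derivative and the Lipschitz constant of its derivative are at most $(N\rho)^{O(1)}$. Tameness is preserved by a bounded number of compositions and products, and by sums and concatenations of $N^{O(1)}$ maps. It is also preserved by products of at most $N$ functions with values in $[0,1]$.

We use the regularized maximum (Demailly, Chapter I)
$$\operatorname{smax}(t_1,\dots,t_l)=\mathbb E\max_i(t_i+wZ_i),$$
where the $Z_i$ are independent with a fixed smooth even density supported in $[-\frac12,\frac12]$. It is smooth, convex and nondecreasing, and it is tame for $l\le N^{O(1)}$. It lies between the maximum and the maximum plus $w/2$. Adding an argument cannot decrease it, and an argument at least $w$ below another can be dropped.

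In an expression with at most three nested levels of smax, call the innermost arguments *pieces*. A piece is *negligible* at a point if it is at least $5w$ below another piece there. Any set of negligible pieces can be dropped at once. Indeed, a subexpression whose largest piece is $2w$ below the overall largest can be dropped whole. In any other subexpression, the negligible pieces are $3w$ below its own largest piece. Repeating this one level down, with $3w/2$ in place of $2w$, proves the claim.

Consider a complete tree of depth $H\le N$ with branching between $2$ and $N^2$. Write $|u|$ for the depth of a node and $u_l$ for its ancestor at depth $l$. Let $\delta\in\{N^{-5},N^{-16}\}$ and $\tau=\delta^3$. Suppose we are given smooth, convex, tame functions $M_u$ and a region $\Omega$ on which
$$M_c\le M_u+\tau\qquad\text{whenever $c$ descends from a non-root node $u$.}\tag{5}$$
For each non-root node $c$ define
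$$S_c=\operatorname{smax}(M_{c'}:c'\ne c\text{ a sibling of }c),\qquad G_c=M_c-S_c,$$
$$P_c=(1-\delta)S_c+\delta(M_c-\delta)-|c|\delta,\qquad R_c=\operatorname{smax}(P_{c_1},\dots,P_{c_{|c|}}).$$
The functions $P_c$ and $R_c$ are convex, and
$$P_c=S_c-|c|\delta+\delta(G_c-\delta)=M_c-(1-\delta)G_c-\delta^2-|c|\delta.\tag{6}$$

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Put
$$\chi_u=\prod_{l=1}^{|u|}\vartheta\big(G_{u_l}/\delta-|u|+l\big),\qquad\omega_u=\chi_u-\sum_{c\text{ child of }u}\chi_c,$$
with $\chi=1$ at the root. Then
$$\chi_u>0\ \Longrightarrow\ G_{u_l}>(|u|-l+\tfrac14)\delta\ \text{ for all }1\le l\le|u|,\tag{7}$$
$$\chi_u<1\ \Longrightarrow\ G_{u_l}<(|u|-l+\tfrac12)\delta\ \text{ for some }1\le l\le|u|.\tag{8}$$
By (7), the parent of a node with $\chi>0$ has $\chi=1$. Two siblings cannot both have $G>0$. So at each point the nodes with $\chi>0$ form a path from the root. It follows that the $\omega_u$ are nonnegative and sum to one, and that at most one is positive for each parity of $|u|$. We call $u$ *active* where $\omega_u>0$.

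Now fix a leaf $a$ and convex functions $Q_1,\dots,Q_H$ with
$$|Q_l-(S_{a_l}-l\delta)|\le\tau\qquad\text{on }\Omega.\tag{9}$$
The associated *tree function* is the convex function
$$T=\operatorname{smax}(Q_1,\dots,Q_H,Q_{H+1},R_a),$$
where the *terminal piece* $Q_{H+1}=M_a-(H+1)\delta$ may be present or absent. Its pieces are the $Q_l$ and the $P_{a_l}$. Undefined or absent arguments are always omitted.

**Lemma 7.** *Let $u$ be active at a point of $\Omega$, and let $h$ be the depth of the last common ancestor of $u$ and $a$. At that point,*
$$T=\begin{cases}\operatorname{smax}(Q_h,Q_{h+1},R_u),&h=|u|,\\ \operatorname{smax}(Q_{h+1},R_{u_h}),&h<|u|,\end{cases}\tag{10}$$
*and every piece missing from this formula is negligible.*

**Proof.** For $l\le\min\{h,|u|-1\}$, (7) gives $G_{a_l}>5\delta/4$. By (6) and (9), $P_{a_l}\ge Q_l+\delta^2/4-\tau$, so $Q_l$ is negligible.

If $h=H$ there is nothing more to prove. Otherwise put $c=a_{h+1}$. Then $\chi_c<1$, either because its parent $u$ is active or because its sibling $u_{h+1}$ has $\chi>0$. By (8), (9) and (5), some $l\le h+1$ satisfies
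$$Q_l>M_c-(h+\tfrac32)\delta-2\tau.\tag{11}$$
Every piece with index at least $h+2$ is at most $M_c-(h+2)\delta+3\tau$, so it is negligible.

It remains to treat $P_c$. If $G_c\le3\delta/4$, then (6) gives $P_c\le Q_{h+1}+\tau-\delta^2/4$. Otherwise (6) gives $P_c\le M_c-(h+\frac74)\delta$, which we compare with (11). In both cases $P_c$ is negligible. ∎

The next lemma packs these local descriptions into a single layer. Reusing coordinates for charts with disjoint supports is a standard idea, found for example in Assouad (1983).

**Lemma 8.** *Suppose each node has a smooth tame map $y_u$ into $\mathbb R^e$ and a distinct label $\ell_u\in\{0,\dots,N^2\}^{e'}$, where $e,e'\le N^{O(1)}$. There is a smooth tame map $f$ into $\mathbb R^{2(1+e+e')}$ with the following property. To any smooth tame functions $g_u$ on $\mathbb R^e$ one can assign a smooth tame function $g$ such that, at every $x$:*

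1. *$g(f(x))$ is a convex combination of the values $g_u(y_u(x))$ over the active nodes;*
2. *the germ of $g$ at $f(x)$ is determined by the germs of those $g_u$ at $y_u(x)$.*

**Proof.** For $\iota\in\{0,1\}$, let $f$ have the block of coordinates
$$(W_\iota,Y_\iota,L_\iota)=\sum_{|u|\equiv\iota\ (\mathrm{mod}\ 2)}\omega_u\cdot(1,y_u,\ell_u).$$
The terms are tame and are nonzero on disjoint sets. The first two derivatives of a smooth function vanish almost everywhere on its zero set, so the sum obeys the same bounds as its terms.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, with $\zeta=0$ on $(-\infty,\frac13]$ and $\zeta(t)+\zeta(1-t)=1$. Let $\beta$ be a smooth radial bump, equal to $1$ near $0$ and supported in $B(0,\frac13)$. Define
$$g=\sum_{\iota}\zeta(W_\iota)\sum_u\beta(L_\iota/W_\iota-\ell_u)\,g_u(Y_\iota/W_\iota),$$
where a term with $W_\iota\le\frac13$ is zero. The bumps have disjoint supports, so $g$ is tame. If $u$ is the active node of parity $\iota$, the $\iota$-th term equals $\zeta(W_\iota)g_u(Y_\iota/W_\iota)$ near $f(x)$. If there is no such node, it vanishes near $f(x)$. Both claims follow, since $W_0+W_1=1$ at $f(x)$. ∎

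### 6.4 Locks and gates

A *lock* is a tree function on the binary tree of depth $q$, with $\delta=\delta_1:=N^{-16}$. Its variable $x\in\Omega=\mathbb R^N$ has one coordinate for each leaf, and
$$M_u(x)=\operatorname{smax}(x_c:c\text{ a leaf in the subtree of }u).$$
Thus $M_c\le M_u$ for all descendants $c$ of $u$. A list of $q$ secrets specifies the path to the leaf $a$ and the pieces
$$Q_l=S_{a_l}-l\delta_1-wt_l.$$
Condition (9) holds because $10sw\le\delta_1^3$. The lock is *closed* if the terminal piece is present, and *open* otherwise.

If $G_c\ge2w$, the leaves under the sibling of $c$ can be dropped from the function $M$ of its parent. So (6) and (7) show that, wherever $\chi_u>0$,
$$M_{u_l}=M_u\quad(0\le l\le|u|),\qquad\max\{S_{u_l}-l\delta_1,\ P_{u_l}\}<M_u-(|u|+\tfrac15)\delta_1\quad(1\le l\le|u|).\tag{12}$$

Let $y_u\in\mathbb R^5$ consist of $M_u$, $S_u$, $R_u$ and the functions $M_c$ of the two children of $u$, with missing entries set to zero. If $h=|u|$, each argument in (10) is a coordinate of $y_u$ minus a constant, and we let $g_u$ be that formula. If $h<|u|$, then (12) gives
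$$Q_{h+1}=M_u-(h+1)\delta_1-wt_{h+1}$$
and shows that the pieces of $R_{u_h}$ are negligible. We let $g_u$ be this affine function of $y_u$. Lemma 8, with $e=5$ and $e'=1$, now writes the lock as a tame function of $14$ tame coordinates. These coordinates do not depend on the secrets or on whether the lock is open.

A *gate* is the smax of $s$ independent locks on disjoint sets of variables. One lock, chosen uniformly and independently, is open, and the others are closed. A gate is thus a convex function on $\mathbb R^b$, where $b=sN$, of the form
$$\phi=\psi\circ z.$$
Here $z:\mathbb R^b\to\mathbb R^{14s}$ is a fixed tame map, and $\psi$ is the smax of the outer functions of the locks. The *exit* $v\in\{1,\dots,b\}$ is the hidden leaf of the open lock. Put $\tau_2=N^{-15}=N\delta_1$.

**Lemma 9.**

1. *On $[-2,2]^b$ we have $|\phi(x)-\operatorname{smax}(x_c:c\ne v)|\le\tau_2$.*
2. *For each $c\ne v$ there is a constant $\kappa_c\in[0,1]$ such that $\phi(x)=x_c-\kappa_c$ whenever $x_c$ exceeds all other coordinates by at least $\tau_2$.*

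**Proof.** No $Q$-piece involves $x_v$. Each other coordinate $x_c$ occurs in exactly one $Q$-piece, and that piece is at least $x_c-(q+2)\delta_1$. On $[-2,2]^b$, (6) shows that every piece is at most $\max_{c\ne v}x_c+5\delta_1$. This proves the first claim.

In the second claim, the $Q$-piece containing $x_c$ equals $x_c-\kappa_c$, with $\kappa_c\le(q+2)\delta_1$. If it is $Q_l$ with $l\le q$, then $G_{a_l}<0$ in that lock, and $P_{a_l}$ is negligible by (6). Every other piece is at most $x_c-\tau_2/2$, so it is negligible too. ∎

We *sweep a gate at $x$* as follows. Suppose the path of lock $j$ is known down to a node $u$ of depth $l<q$, and its counter is $r$. Its *known pieces* are those with index at most $l$, and its ceiling is
$$U_j=M_u-(l+1)\delta_1-wr.$$
When a list is exhausted, we reveal whether its lock is open. If it is closed, all its pieces become known. If it is open, the gate is *solved* and the sweep stops. Let $V$ be the largest known piece of the gate at $x$.

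Every unknown piece of lock $j$ is at most $U_j$. For $Q_{l+1}$ this holds because $t_{l+1}\ge r$. The others are at most $M_u-(l+1)\delta_1-\delta_1^2$. Each test lowers $U_j$ by at least $w$ or removes it. If a disclosure sends the path to the child with the smaller $M$, then $Q_{l+1}\ge U_j-w/2$, which is a hit. So Lemma 6 applies.

**Lemma 10.** *Suppose a sweep at $x$ ends with the gate unsolved. Then $\phi(x)\ge x_v-\tau_2$, and the revealed data determine the germ of $\psi$ at $z(x)$.*

**Proof.** At the end, every ceiling is at most $V-6w$. The open lock still has a ceiling, which is at least $x_v-(q+1)\delta_1$. Since $\phi(x)\ge V$, the first claim follows.

For the second, consider a lock $j$ with an unexhausted list, and keep the notation $u,l$. If all its known pieces are below $V-3w$, its value is below $V-2w$. It then drops out of $\psi$ near $z(x)$, whatever its remaining secrets are.

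Otherwise its largest piece is known and is at least $U_j+3w$. No child $c$ of $u$ can have $\chi_c>0$, since (12) applied to $c$ would put every known piece below $U_j$. So each active node is either $u$ or lies outside the subtree of $u$. In the latter case, its function in Lemma 8 uses only the first $l$ secrets. For $u$ itself, the function is $\operatorname{smax}(Q_l,Q_{l+1},R_u)$. By Lemma 7 this formula contains the largest piece of the lock, so $\max\{Q_l,R_u\}\ge Q_{l+1}+3w$. Hence $Q_{l+1}$ drops out near $y_u(x)$. By Lemma 8, the germ of the outer function of the lock is determined. Locks with exhausted lists are fully known, which completes the proof. ∎

### 6.5 Proof of Theorem 3

**The function.** Take the tree of depth $s$ and branching $b=sN$, with $\delta=\delta_2:=N^{-5}$, so that $\tau=\tau_2$. Assign unit vectors $e_u\in\mathbb R^d$ to its non-root nodes, with $|\langle e_u,e_{u'}\rangle|\le\tau_2/(4s)$ for $u\ne u'$. There are at most $2b^s$ nodes, so by Hoeffding's inequality and a union bound, normalized random sign vectors work with $d=N^{34}$. Put
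$$M_u(\eta)=\langle e_u,\eta\rangle,\qquad\eta^a=\sum_{l=1}^se_{a_l},\qquad\mathcal P=\operatorname{conv}\{\eta^a:a\text{ a leaf}\}\subset B(0,N).$$
Let $\Omega=\{\eta:\operatorname{dist}(\eta,\mathcal P)\le\tau_2/4\}$. For each $\eta\in\Omega$ there is a probability distribution $\pi$ on the leaves with
$$|M_u(\eta)-\pi(\text{subtree of }u)|\le\tau_2/2\qquad\text{for all non-root }u.\tag{13}$$
Hence (5) holds, and $|M_u|\le2$ on $\Omega$.

Draw independent gates $\phi_l=\psi_l\circ z$ for $l=1,\dots,s$. Their exits specify a path to a leaf $a$. Write $x^u=(M_c)_{c\text{ child of }u}$ and set
$$Q_l=\phi_l(x^{a_{l-1}})-l\delta_2.$$
These functions are convex, and they satisfy (9) by Lemma 9. Let $T$ be the resulting tree function, with no terminal piece.

**The factorization.** Label each node by its sequence of child indices, padded with zeros to length $s$. Let $y_u\in\mathbb R^{30s}$ consist of
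$$z(x^u),\qquad z(x^{\text{parent of }u}),\qquad(M_{u_l},R_{u_l})_{1\le l\le|u|},$$
again padded with zeros. If $h=|u|$, formula (10) is a tame function of $y_u$ through $\psi_h$ and $\psi_{h+1}$. If $h<|u|$ and $u$ is active, then (7) and Lemma 9 give
$$Q_{h+1}=M_{u_{h+1}}-\kappa-(h+1)\delta_2,\tag{14}$$
where $\kappa$ is the constant of gate $h+1$ for the child $u_{h+1}$. So (10) is again a tame function of $y_u$. With these functions as the $g_u$, Lemma 8 gives $T=\tilde g\circ\tilde f$ on $\Omega$. The map $\tilde f$ has $62s+2$ coordinates and does not depend on the gates.

Let $E=N^{C'}\operatorname{dist}(\cdot,\mathcal P)^2$, which is convex and tame. By tameness we can fix the absolute constant $C'$ so that $E\ge1+\max\{|T|,|\tilde g\circ\tilde f|\}$ on $B(0,N)\setminus\Omega$. On $B(0,N)$ we then have
$$F:=\operatorname{smax}(T,E)+\tfrac12N^{-6}\|\eta\|^2=\operatorname{smax}(\tilde g\circ\tilde f,E)+\tfrac12N^{-6}\|\eta\|^2.$$
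The first expression is $N^{-6}$-strongly convex. The second has the form $g\circ f$, with $g$ tame and $f=(\tilde f,E,\|\eta\|^2)$. This first layer has $62s+4\le k$ coordinates, and we pad it with zeros. We work on $B(0,N)$ and rescale at the end.

**Answering the queries.** Treat the adversary's output as one more query. At a query outside $\Omega$, the argument $\tilde g$ drops out of $g$ locally, so the answer does not depend on the gates.

At a query $\eta\in\Omega$, sweep the first unsolved gate $i$ at $x=x^{a_{i-1}}(\eta)$. If the sweep solves it, reveal all its remaining data, without counting these as disclosures, and continue with the next gate. Suppose this process stops at an unsolved gate $i$. By Lemma 10,
$$\phi_i(x)\ge M_{a_i}(\eta)-\tau_2.\tag{15}$$
With Lemma 9 this gives $G_{a_i}\le2\tau_2$, so $\chi_{a_i}=0$.

Every active node $u$ therefore has $h\le i-1$, and $h$ can be read off from the known node $a_{i-1}$. If $h<i-1$, then $g_u$ involves only solved gates. If $u=a_{i-1}$, its germ also involves the germ of $\psi_i$ at $z(x)$, which Lemma 10 determines. In the remaining case $h=i-1<|u|$, the only further ingredient is the constant in (14). It equals $M_{u_i}(\eta)-\phi_i(x)$, so it is determined too. By Lemma 8, the revealed data determine both $g(f(\eta))$ and $\nabla g(f(\eta))$.

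Until all gates are solved, the adversary can thus be run from the revealed data and its own random bits.

**Counting.** With $m$ propagations there are at most $m+1+s$ sweeps, on $s^2q$ secrets in total. Each exhausted list takes $q$ disclosures. Among the first $s/2$ lists exhausted in a gate, each solves the gate with conditional probability at most $2/s$. A gate solved later than that has used more than $s/2$ exhausted lists. So the expected number of solved gates is at most $4/s$ times the expected number of exhausted lists. Lemma 6 and Markov's inequality give
$$\Pr(\text{all $s$ gates are solved})\le\frac{4}{s^2q}\Big(9(m+1+s)+e^{-10}s^2q\Big).$$
This is below $1/2$ when $m\le s^2q/100$ and $q\ge600$.

**The error.** At $\eta^a$ every piece of $T$ is negative and $E=0$. Hence $\min F\le\frac12N^{-4}+2w$. An output outside $\Omega$ has $F\ge1$.

Suppose instead that the output lies in $\Omega$ and that its processing stops at an unsolved gate $i$. The node $a_i$ and the siblings of $a_1,\dots,a_i$ number at most $sb\le N^3$, and their subtrees partition the leaves. By (13), one of these nodes $c$ has $M_c\ge N^{-3}-\tau_2$. Using (15) if $c=a_i$, and (9) otherwise, we get
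$$F\ge M_c-\tau_2-s\delta_2\ge N^{-3}-2N^{-4}.$$
In both cases the error exceeds $N^{-4}$.

**Normalization.** Multiply $f$ and $g$ by fixed radial cutoffs, equal to one near $B(0,N)$ and near its image respectively. The four Lipschitz constants in Assumption 1 are then globally at most some $\Lambda=N^{O(1)}$. The maps
$$\eta\mapsto\frac{f(N\eta)}{\Lambda N^2},\qquad y\mapsto-\frac{g(\Lambda N^2y)}{\Lambda^3N^4}$$
satisfy Assumption 1. On the unit ball, the strong concavity parameter and the error bound are still at least $N^{-O(1)}$. Taking $C_1$ large enough finishes the proof. ∎

### 6.6 Proof of Lemma 4

Use secrets with $s=k$ and $w=1/(100k)$. Put $\rho=1/200$ and $\nu=1/(1000k)$. Each stage $i=0,\dots,H-1$ has $k$ lists of one secret each. They give signs $\sigma_i\in\{\pm1\}^k$ and delays $t_{i,j}$, with $wt_{i,j}\le0.1$. Set $c_0=0$ and $c_{i+1}=c_i-2\rho^i\sigma_i$.

In the *units of stage $i$*, the variable is $\xi=(x-c_i)/\rho^i$ and function values are divided by $\rho^{2i}$. In these units, stage $i$ has the pieces
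$$\nu\|\xi\|^2+2\|\xi\|_\infty-5\quad\text{(the guard)},\qquad\nu\|\xi\|^2+1+\sigma_{i,j}\xi_j-wt_{i,j}\quad(1\le j\le k).$$
Let $F$ be the maximum of all these pieces and a final piece $\nu\|x-c_H\|^2$. It is nonnegative and $2\nu$-strongly convex. We use two estimates in the units of stage $i$.

(a) Later centers have $\|\xi\|_\infty\le3$. Hence every later piece, including the final one, is at most $\nu\|\xi\|^2+0.02\|\xi\|_\infty+0.05$.

(b) On the box $\|\xi\|_\infty\le7$, the variable of any earlier stage $i'$ is within $0.05$ of $-2\sigma_{i'}$ in each coordinate. So all earlier pieces are negative there. The other pieces, and hence $F$, are 3-Lipschitz on the box. Taking $i=H$ also shows that $F(c_H)=0$.

The hard function is the Moreau envelope
$$F_\gamma(x)=\min_y\Big\{F(y)+\frac{\|x-y\|^2}{2\gamma}\Big\},\qquad\gamma=w/4.$$
It is $\nu$-strongly convex, has a $1/\gamma$-Lipschitz gradient, and attains its minimum $0$ at $c_H$. The parameter $\gamma$ is the same in the units of every stage.

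Treat the output as one more query. At a query $x$, sweep the first stage that has undisclosed secrets. Use the ceilings $U_j=\nu\|\xi\|^2+1+|\xi_j|-wr_j$, where $r_j$ is the counter. Let $V$ be the largest known piece, counting the earlier stages and the current guard as known. One of the two signs gives a hit, so Lemma 6 applies. Move on to the next stage only if this one is exhausted without a hit. Each query then has at most one sweep with a hit. If $m+1\le kH/20$, all $kH$ secrets are disclosed with probability at most $9/20+e^{-10}<1/2$.

Otherwise the processing of each query stops at some stage $i<H$, either after a hit or with a ceiling below $V$. In both cases
$$V\ge\nu\|\xi\|^2+\max\{0.8,\ 2\|\xi\|_\infty-5\}.$$
By the stopping rule and (a), all unknown pieces are at most $V-6w$ at $x$.

Let $y$ be the minimizer defining $F_\gamma(x)$, and suppose an unknown piece attains $F(y)$. Comparison with the guard gives $\|\xi(y)\|_\infty\le6$. Since $(x-y)/\gamma\in\partial F(y)$, (b) gives $\|x-y\|\le3\gamma$ in the units of the stage. But then that piece is at least $6w-18\gamma>0$ below $F(y)$, a contradiction. So $F$ agrees near $y$ with the maximum of the known pieces. By convexity, the known pieces determine $y$, $F_\gamma(x)$ and $\nabla F_\gamma(x)$. The adversary can again be run from the revealed data.

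At the output, $F\ge0.8$ in the units of a stage $i<H$. By (b), the output is at distance at least $\rho^i/4$ from $c_H$, so its error exceeds $\nu\rho^{2H}/32$. Finally, restrict the problem to $B(0,3\sqrt k)$, which contains $c_H$. Apply a radial cutoff outside this ball, rescale the variable and the values, and change the sign. This gives Assumption 1 with $f$ the identity, and it loses only a factor $(2k)^{O(1)}$ that does not depend on $H$. ∎

### 6.7 Proof of Theorem 5

By Lemma 1, Step 2 costs $O(k^2\log(1/\bar\epsilon))$ propagations, and it suffices when $\epsilon\ge\mu$. When $\epsilon<\mu$, it ends within $\sqrt{2\epsilon_0/\mu}=\mu^2/64$ of $\eta^\star$. Lemma 2 then applies to every round, so the output is within $\epsilon$ of $\eta^\star$. Its error is at most $\epsilon$ because $\mathcal A$ is 1-Lipschitz. The values of $\ln(1/\rho)$ grow geometrically over the rounds and sum to at most $5\ln(1/\epsilon)$. Step 3 therefore costs $O(k\log(1/\epsilon))$ propagations.

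Now let $\bar\epsilon\le(2k)^{-C}$ with $C$ large. In Lemma 4, take the largest $H$ with $200^{-2H}\ge\sqrt\epsilon$. This gives $m^\star=\Omega(k\log(1/\epsilon))$, which proves (3) for $k<66$.

For $k\ge66$, also apply Theorem 3 with $s=\lfloor k/66\rfloor$ and with $N$ the largest power of two such that $N^{-C_1}\ge\bar\epsilon$. For large $C$ we have $N\ge\max\{s,2^{q_0}\}$ and $q=\Omega(\log(1/\bar\epsilon))$. Hence $m^\star=\Omega(k^2\log(1/\bar\epsilon))$. Both families have $d\le1/\bar\epsilon$, and the larger of the two bounds is at least half their sum. ∎
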